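# Optimal Polynomial-Time Rank Estimation of Random Tensors under the Tensor PCA Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the rank of a random tensor can be estimated in polynomial time. The tensor has fixed order $d\ge3$ and side $n$. It is a sum of $r\asymp n^\gamma$ rank-one terms with independent uniform unit factors, observed in Gaussian noise of known level $n^s$; for $\gamma<d-1$ the signal has rank $r$. The weights are bounded and have an unknown limiting distribution. Put $\omega=\max\{\gamma,d+2s\}-d/2$, suppose $0<\omega<\gamma$, and let $m$ be the largest integer less than $\gamma/\omega$. When the limiting weights lie in a known range $[1,\kappa]$, we estimate $r$ with asymptotic relative error at most $1/T_m\big(\frac{\kappa^2+1}{\kappa^2-1}\big)$, where $T_m$ is the Chebyshev polynomial. Assuming the tensor PCA conjecture, no polynomial-time estimator has a smaller worst-case error. Exhaustive search has vanishing error when $\gamma<d-1$ and $s<-1/2$. Under the same conjecture, and for nonintegral $\gamma/\omega$, polynomial time reveals exactly the first $m$ moments of the limiting distribution of squared weights.

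## 1. Introduction

The rank of a matrix can be read from its singular values. Tensors of higher order offer no such device, and computing their rank is NP-hard [3]. Yet most algorithms for the canonical polyadic (CP) decomposition need the rank as an input. It is often the quantity of interest as well, since it counts the sources behind the data.

Wang and Navasca [16] sought a computable estimate of this number. They replaced the minimization of $\|\boldsymbol\alpha\|_0$ by

$$\min\ \tfrac12\|\mathcal A-[\boldsymbol\alpha;\mathbf X,\mathbf Y,\mathbf Z]_R\|_F^2+\lambda\|\boldsymbol\alpha\|_1\tag{1.1}$$

over CP models with $R$ weights and unit factor columns, and reported the number $\hat R$ of nonzero weights. They proved convergence of their algorithm to a critical point, and a support recovery theorem for fixed factors. The accuracy of $\hat R$ on random tensors was measured by simulation. This leaves a basic question: how close to the true rank can *any* efficiently computed $\hat R$ be?

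Existing guarantees concern regimes in which the components can be found. For noiseless random tensors of order $d$ and side $n$, this is possible up to rank $n^{d/2}/\mathrm{polylog}(n)$ [10, 5]. In that range Kivva and Potechin [5] show that the $l_1$ minimizer is a rank decomposition. With noise, a recent consistency theorem for rank selection [19] assumes a signal on the scale needed for spectral initialization. Beyond rank $n^{d/2}$, decomposition is hard for low-degree polynomials [17], and subexponential-time methods are studied in [20]. For planted communities, counting can be as hard as finding [13].

For tensor rank the picture is different. Past the decomposition threshold the components can still be counted approximately. Under the tensor PCA conjecture, the best possible error is an explicit positive constant.

### 1.1. Contributions

Our model has $r\asymp n^\gamma$ components with independent uniform unit factors, and Gaussian noise of level $n^s$. The squared weights are bounded and have a limiting measure $\mu$. Put $\omega=\max\{\gamma,d+2s\}-d/2$, assume $0<\omega<\gamma$, and let $m=\lceil\gamma/\omega\rceil-1$.

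1. For $\mu$ supported in $[1,\kappa^2]$, we give a polynomial-time estimator with asymptotic relative error at most
$$E_m(\kappa)=1\Big/T_m\Big(\frac{\kappa^2+1}{\kappa^2-1}\Big)\tag{1.2}$$
(Theorem 4.3). It computes no decomposition, and the guarantee is unconditional.

2. Under the tensor PCA conjecture, this constant is optimal among all polynomial-time estimators (Theorem 5.5). This holds even for arbitrarily small inverse-polynomial noise. For $\gamma<d-1$ and $s<-1/2$, unlimited computation achieves vanishing error (Proposition 3.2).

3. Under the conjecture, and for nonintegral $\gamma/\omega$, two limiting measures can be told apart in polynomial time exactly when one of their first $m$ moments differs (Theorem 5.4). For $m\ge2$ this yields, at every $\mu$, the best efficient lower estimate of the rank when no range for the weights is known (Theorem 5.6).

Several ingredients are borrowed. The closest work is that of Kunisky, Moore and Wein [7]. They use tensor networks with distinct indices as cumulants, and find the low-degree threshold for distinguishing Wishart from Wigner tensors. For odd $d$, their threshold $n^d$ corresponds to our second moment. Kong and Valiant [6] estimate matrix spectra with similar statistics. The duality between polynomial approximation and moment matching comes from functional estimation [9], and Wu and Yang [18] used Chebyshev polynomials to estimate support size. Lemma 5.1 adapts to Gaussian tensors an idea that Nagda and Raghavendra [12] developed for planted clique. To reach the exact constant, we show that many components can be exchanged at once, and that a vanishing fraction of them can imitate the noise that the exchange requires.

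### 1.2. Organization

Section 2 fixes notation and Section 3 formulates the problem. Section 4 presents the algorithm and its analysis. Section 5 proves optimality. Section 6 gives numerical values, and Section 7 concludes.

## 2. Notation

Tensors in $(\mathbb R^n)^{\otimes d}$ are written as calligraphic letters, with $d\ge3$ fixed. We write $\mathcal U=\mathbf x^1\circ\cdots\circ\mathbf x^d$ for the outer product of independent uniform unit vectors, and $\mathcal W$ for a tensor of independent standard Gaussians. Different copies are independent. A coordinate $x$ of a uniform unit vector satisfies $\mathbb E|x|^k\le Cn^{-k/2}$, and

$$\mathbb E\langle\mathcal T,\mathcal U\rangle^2=n^{-d}\|\mathcal T\|_F^2,\qquad \mathbb E\langle\mathcal U,\mathcal U'\rangle^{2k}\le Cn^{-dk}.\tag{2.1}$$

Limits are taken as $n\to\infty$, and positive constants $C,c$ do not depend on $n$. For a measure $\mu$, let $|\mu|$ be its mass and $p_k(\mu)=\int t^k\,d\mu$. The Chebyshev polynomial is defined by $T_m(\cos\theta)=\cos m\theta$.

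Algorithms are randomized, compute with real numbers, and may draw uniform, Gaussian and Poisson samples. Poisson counts are truncated at a polynomial bound when sampled. The resulting errors are exponentially small and are suppressed. A *test* is an algorithm that accepts or rejects.

## 3. Rank estimation for random tensors

Fix $\gamma>0$ and $s\in\mathbb R$, both known to the estimator, and put $N=n^\gamma$ and $\sigma=n^s$. We observe

$$\mathcal A=\sum_{j=1}^r\alpha_j\,\mathcal U_j+\sigma\mathcal W,\qquad \mathcal U_j=\mathbf x_j^1\circ\cdots\circ\mathbf x_j^d.\tag{3.1}$$

The number $r$ and the weights $\alpha_j>0$ are unknown and depend on $n$.

A *profile* is a finite nonzero measure with compact support in $(0,\infty)$. A weight sequence $\boldsymbol\alpha$ *has profile* $\mu$ if its weights are bounded uniformly in $n$ and

$$\mu_n:=\frac1N\sum_{j=1}^r\delta_{\alpha_j^2}\longrightarrow\mu\quad\text{weakly on }[0,\infty).$$

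In that case $r/N\to|\mu|$. We define

$$\omega=\max\{\gamma,d+2s\}-d/2,\qquad\text{so that}\qquad r+\sigma^2n^d\asymp n^{d/2+\omega}.\tag{3.2}$$

**Remark 3.1.** If $\gamma<d-1$ and $n$ is large, the signal in (3.1) has rank $r$ almost surely. To see this, delete the last coordinate of the first mode. Secant varieties of rank-one tensors increase strictly until they fill the space [8], and $rdn<(n-1)n^{d-1}$. So a generic sum of $r$ terms in the smaller format has rank $r$. The truncated vectors $\alpha_j\mathbf x_j^1$ have densities in $\mathbb R^{n-1}$, so the truncated signal is almost surely such a sum.

We first check that $r$ can be found when time is unlimited. The proof uses the standard separation of light and heavy terms.

**Proposition 3.2.** *Let $\gamma<d-1$ and $s<-1/2$. There is an estimator $\hat R$ such that, for every weight sequence with a profile, with probability tending to one,*
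$$\#\{j:\alpha_j\ge3/4\}\le\hat R\le r.$$

*Proof.* Let $\psi$ be truncation to $[-n^{-1.1},n^{-1.1}]$, and let $\mathcal V=\mathbf v^1\circ\cdots\circ\mathbf v^d$ have unit factors. The variables $\alpha_j\psi(\langle\mathcal V,\mathcal U_j\rangle)$ are independent and symmetric, with total variance $O(n^{\gamma-d})$. By Bernstein's inequality, their sum exceeds $n^{-c}$ in modulus with probability at most $\exp(-n^{1+c})$, for small $c$. The same holds for $\sigma\langle\mathcal W,\mathcal V\rangle$. A net of mesh $n^{-d}$ has size $\exp(O(n\log n))$. Hence, with high probability, both quantities are $O(n^{-c})$ for all $\mathcal V$.

The restricted isometry property [15, Theorem 5.65] gives, with high probability,
$$\sum_{j\in J}\langle\mathbf v,\mathbf x^i_j\rangle^2\le1+n^{-c}\quad\text{for all modes }i,\text{ unit }\mathbf v,\text{ and }|J|\le n^{0.8}.\tag{3.3}$$
If $|\langle\mathcal V,\mathcal U_j\rangle|>n^{-1.1}$, then $\langle\mathbf v^i,\mathbf x_j^i\rangle^2>n^{-0.74}$ in some mode. By (3.3), at most $2dn^{0.74}$ indices have this property. For any $J$ containing them, with $|J|\le n^{0.8}$,
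$$\langle\mathcal A,\mathcal V\rangle=\sum_{j\in J}\alpha_j\langle\mathcal V,\mathcal U_j\rangle+O(n^{-c}).$$
Let $g(\mathbf v)$ be the maximum of $\langle\mathcal A,\mathcal V\rangle$ subject to $\mathbf v^1=\mathbf v$. Then, uniformly in $\mathbf v$,
$$g(\mathbf v)=\max_j\alpha_j|\langle\mathbf v,\mathbf x_j^1\rangle|+O(n^{-c}).$$
The upper bound follows from Cauchy–Schwarz and (3.3) in modes 2 and 3. For the lower bound, take $\mathbf v^i=\pm\mathbf x_j^i$ for $i\ge2$ and include $j$ in $J$. By (3.3), the other terms total $O(n^{-c})$.

Put $\epsilon=1/\log n$. Call $\mathbf v$ a *peak* if $g(\mathbf v)\ge1/2$ and $g\le g(\mathbf v)+\epsilon^3$ within angle $\epsilon$ of $\mathbf v$. The vectors $\mathbf x_j^1$ are pairwise nearly orthogonal, so each one with $\alpha_j\ge3/4$ is a peak. Conversely, a peak lies within angle $\epsilon$ of the vector $\pm\mathbf x_j^1$ that attains the maximum above. Otherwise, moving toward that vector would increase $g$ by at least $c\epsilon^2$. Let $\hat R$ be the largest number of peaks with pairwise inner products at most $1/2$ in modulus. ∎

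Our lower bounds rest on the usual conjecture for a single component [11].

**Conjecture 3.3 (tensor PCA).** *Fix $\delta>0$. For every polynomial-time test between $\mathcal W$ and $n^{d/4-\delta}\mathcal U+\mathcal W$, the sum of the two error probabilities has a positive lower limit.*

Evidence includes sum-of-squares lower bounds [4] and, for related formulations, reductions from hypergraph planted clique [1]. The version with a symmetric sign-valued spike implies this one: take an off-diagonal block and rotate each mode at random.

## 4. Estimation of the rank by moments

### 4.1. The algorithm

We first estimate the power sums $\sum_j\alpha_j^{2k}$. For $k\ge2$, put $d'=\lfloor d/2\rfloor$ and define a multigraph $G_k$ on $\mathbb Z/2k\mathbb Z$ with one perfect matching for each mode:

- modes $1,\dots,d'$ use the edges $\{2i,2i+1\}$;
- modes $d'+1,\dots,2d'$ use the edges $\{2i+1,2i+2\}$;
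- if $d$ is odd, mode $d$ uses the chords $\{i,i+k\}$.

Choose $k$ disjoint blocks of size $\lfloor n/k\rfloor$ in $\{1,\dots,n\}$. In each mode, assign them bijectively to the $k$ edges, and call the block of an edge $I_e$. A *labeling* $\ell$ picks $\ell(e)\in I_e$ for every edge. The $d$ labels at a vertex $i$ form a tensor index $\ell(i)$. Set

$$S_k(\mathcal A)=\sum_\ell\prod_i\mathcal A_{\ell(i)}.\tag{4.1}$$

For $\kappa>1$, let $L(t)=(\kappa^2+1-2t)/(\kappa^2-1)$. This maps $[1,\kappa^2]$ onto $[-1,1]$, and $E_m(\kappa)=1/T_m(L(0))$.

> **Algorithm 1: Rank Estimation by Moments**
>
> **Input:** $\mathcal A$, $\sigma$, $N$, an integer $m\ge1$, and, for Step 2 only, $\kappa>1$.
>
> **Output:** an estimated rank $\hat R$ and, if $m\ge2$, a lower estimate $\hat R_{\rm low}$.
>
> 1. Compute $\hat p_1=\|\mathcal A\|_F^2-\sigma^2n^d$ and $\hat p_k=k^{dk}S_k(\mathcal A)$ for $2\le k\le m$.
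> 2. Expand $1-E_m(\kappa)T_m(L(t))=\sum_{k=1}^ma_kt^k$, and set $\hat R=\sum_ka_k\hat p_k$.
> 3. With $h=\lfloor m/2\rfloor$, $\hat{\mathbf p}=(\hat p_i)_{i=1}^h$ and $\hat{\mathbf H}=(\hat p_{i+j})_{i,j=1}^h$, set
> $$\hat R_{\rm low}=\hat{\mathbf p}^T\Big(\hat{\mathbf H}+\frac N{\log n}\mathbf I\Big)^{-1}\hat{\mathbf p}.$$

**Remark 4.1.** For even $d$, (4.1) is the trace of a product of $2k$ matrices of side at most $n^{d/2}$. For odd $d$, contracting the chords gives $k$ matrices of side at most $n^{d-1}$, and (4.1) is the trace of their product with a permutation matrix. The cost is therefore $O(n^{3d-3})$ for every fixed $m$. For $d=3$ this is quadratic in the size of the input.

### 4.2. Convergence of the estimates

**Lemma 4.2.** *For every weight sequence with a profile and every fixed $k\ge1$,*
$$\mathbb E\Big|\hat p_k-\sum_j\alpha_j^{2k}\Big|\le C\big(n^{\gamma-1/2}+n^\omega+n^{k\omega}\big).$$
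*In particular, the error is $O(Nn^{-c})$ if $k\omega<\gamma$.*

*Proof.* For $k=1$, the error equals
$$\sum_{i\ne j}\alpha_i\alpha_j\langle\mathcal U_i,\mathcal U_j\rangle+2\sigma\sum_j\alpha_j\langle\mathcal U_j,\mathcal W\rangle+\sigma^2(\|\mathcal W\|_F^2-n^d).$$
Its second moment is at most $C(r^2n^{-d}+\sigma^2r+\sigma^4n^d)\le Cn^{2\omega}$.

Let $k\ge2$. Every nontrivial cut of $G_k$ has at least $d$ edges. Indeed, a cut crosses the underlying cycle in a positive even number of places, each carrying $d'$ edges. This suffices unless $d$ is odd and there are exactly two places. In that case one side is an arc of at most $k$ vertices, and a chord leaves it. Also, no two vertices are joined in all modes, so different vertices read disjoint subarrays of $\mathcal A$.

Expand (4.1) over maps $\phi$ from the vertices to $\{0,1,\dots,r\}$, where $j\ge1$ selects $\alpha_j\mathcal U_j$ and $0$ selects $\sigma\mathcal W$. The constant map with value $j\ge1$ contributes $\alpha_j^{2k}$ times a product of $dk$ squared norms of blocks of its factors. Each squared norm lies in $[0,1]$ and is within $O(n^{-1/2})$ of $1/k$ in mean. After multiplication by $k^{dk}$, these maps give $\sum_j\alpha_j^{2k}$ with mean error $O(rn^{-1/2})$.

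Let $S'$ be the contribution of the other maps. Expand $\mathbb ES'^2$ over pairs $(\phi,\ell)$, $(\phi',\ell')$. Partition the vertices into the $q_1$ fibers of the nonzero values of $\phi$ and the $q_0$ singletons on which $\phi=0$. There are $q=q_0+q_1\ge2$ parts. Consider a term with nonzero expectation.

- If $\phi(i)=0$, the Gaussian $\mathcal W_{\ell(i)}$ occurs once in the first product, so it must occur in the second. Thus $\phi'(i)=0$ and $\ell'(i)=\ell(i)$.
- If an edge $e$ leaves the fiber of $j\ge1$, coordinate $\ell(e)$ of the corresponding factor of $\mathcal U_j$ occurs once in the first product. By sign symmetry it must occur in the second. Thus $\ell'(e)=\ell(e)$, and $j$ is a value of $\phi'$.

By symmetry, $\phi$ and $\phi'$ have the same values and the same zero set. So each $\phi$ admits only boundedly many $\phi'$. The two labelings agree on all edges between parts, and there are at least $dq/2$ such edges. This leaves at most $n^{2dk-dq/2}$ pairs of labelings.

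By Hölder's inequality, each expectation is at most $C\sigma^{2q_0}n^{-d(2k-q_0)}$ in modulus. There are at most $Cr^{q_1}$ maps $\phi$ with given $q_0,q_1$. Using (3.2),
$$\mathbb ES'^2\le C\sum_{2\le q_0+q_1\le2k}r^{q_1}(\sigma^2n^d)^{q_0}\,n^{-d(q_0+q_1)/2}\le C(n^{2\omega}+n^{2k\omega}).\qquad∎$$

For a profile $\mu$ and $h\ge1$, define

$$V_h(\mu)=\max_P\int(2P-P^2)\,d\mu=|\mu|-\min_P\int(1-P)^2\,d\mu,\tag{4.2}$$

where $P$ ranges over polynomials of degree at most $h$ with $P(0)=0$. The minimum is the classical Christoffel function of $\mu$ at zero [14]. The quantity $V_h$ depends only on $p_1,\dots,p_{2h}$; for example, $V_1=p_1^2/p_2$. It is at most $|\mu|$, with equality exactly when $\mu$ is supported on at most $h$ points.

**Theorem 4.3.** *Let $m\ge1$ satisfy $m\omega<\gamma$, and let the weights have profile $\mu$.*

*(i) If $\mu$ is supported in $[1,\kappa^2]$, then for every $\epsilon>0$,*
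$$\Pr\big(|\hat R-r|\le(E_m(\kappa)+\epsilon)\,r\big)\to1.$$

*(ii) If $m\ge2$, then $\hat R_{\rm low}/N\to V_{\lfloor m/2\rfloor}(\mu)$ in probability.*

*Proof.* By Lemma 4.2, $\hat R/N$ tends in probability to $|\mu|-E_m(\kappa)\int T_m(L(t))\,d\mu$. Since $|T_m\circ L|\le1$ on $[1,\kappa^2]$, this proves (i).

For (ii), let $Z_n$ be the value of $\hat R_{\rm low}/N$ computed from the exact power sums. Their Hankel matrix is positive semidefinite, so Lemma 4.2 gives $\hat R_{\rm low}/N-Z_n=O_P(n^{-c}\log^2n)$. Writing $P_{\mathbf a}(t)=\sum_{i=1}^ha_it^i$, we have
$$Z_n=\max_{\mathbf a}\Big\{\int(2P_{\mathbf a}-P_{\mathbf a}^2)\,d\mu_n-\frac{\|\mathbf a\|^2}{\log n}\Big\}.$$
Hence $V_h(\mu)\le\liminf Z_n\le\limsup Z_n\le|\mu|$. This settles the case in which $\mu$ is supported on at most $h$ points. Otherwise the limiting Hankel matrix is nonsingular, and $Z_n\to V_h(\mu)$ by continuity. ∎

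If $\omega\le0$, every $m$ is allowed and the error can be made arbitrarily small.

## 5. Optimality of the estimated rank

Throughout this section $\omega>0$. We begin with one weak component, pass to many, and then derive the lower bounds.

### 5.1. One weak component

For a test with acceptance probability $f(\mathcal Y)$ on input $\mathcal Y$, put

$$F(b)=\mathbb Ef(b\,\mathcal U+\mathcal W),\qquad c_k=\frac{\mathbb E\big[f(\mathcal W)\,\mathrm{He}_{2k}(\langle\mathcal U,\mathcal W\rangle)\big]}{(2k)!},$$

where $\mathrm{He}_j$ is the monic Hermite polynomial. Then $c_0=F(0)$. For standard Gaussians $Z,Z'$ with correlation $\rho$, we have $\mathbb E\,\mathrm{He}_j(Z)\mathrm{He}_j(Z')=j!\rho^j$. So (2.1) and Cauchy–Schwarz give

$$|c_k|\le Cn^{-dk/2},\qquad c_1=\tfrac12\,\mathbb E\big[f(\mathcal W)(n^{-d}\|\mathcal W\|_F^2-1)\big].\tag{5.1}$$

**Lemma 5.1.** *Assume Conjecture 3.3. Fix a polynomial-time test, numbers $\delta,K>0$, and an integer $m\ge0$. Let $b=b(n)$ be efficiently computable, with $0\le b\le n^{d/4-\delta}$. For all large $n$,*
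$$\Big|F(b)-\sum_{k=0}^mc_kb^{2k}\Big|\le C\,(b^2n^{-d/2})^{m+1}+n^{-K},$$
*where $C$ depends only on $d$ and $m$.*

*Proof.* Let the test first rotate each mode by an independent Haar orthogonal matrix. This changes neither $F$ nor $c_k$, and it makes $f$ invariant under such rotations.

Put $\beta=n^{d/4-\delta/2}$ and $\rho=b/\beta\le n^{-\delta/2}$. Choose a constant integer $D>2m+2$ with $\rho^D\le n^{-K-2}$, and set
$$\Delta=F(b)-\sum_{2k<D}c_kb^{2k}.$$
By (5.1), and since $b^2n^{-d/2}\to0$, it suffices to prove $|\Delta|\le n^{-K}$ for large $n$. Suppose this fails for infinitely many $n$, and consider only those $n$.

Let $f_j$ be the Hermite component of $f$ of degree $j$. The Ornstein–Uhlenbeck operator
$$O_\rho f(\mathcal Y)=\mathbb Ef\big(\rho\mathcal Y+\sqrt{1-\rho^2}\,\mathcal W\big)$$
multiplies $f_j$ by $\rho^j$. Define
$$g=O_\rho f-\sum_{j<D}\rho^jf_j,\qquad\theta=n^{-K-1}.$$
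Since $0\le f\le1$, the Gaussian $L^2$ norm of $g$ is at most $\rho^D$. Hence
$$\Pr(|g(\mathcal W)|>\theta)\le n^{-2}.\tag{5.2}$$

Now fix a unit rank-one tensor $\mathcal V$ and put $\tilde f=f(b\mathcal V+\cdot)$. Then $O_\rho f(\beta\mathcal V+\mathcal W)=O_\rho\tilde f(\mathcal W)$. Expanding $\tilde f$ in Hermite polynomials gives
$$g(\beta\mathcal V+\mathcal W)=Q(\mathcal W)+Q'(\mathcal W),$$
where $Q$ is a polynomial of degree less than $D$, $\mathbb EQ'=0$, and $\|Q'\|_2\le\rho^D$. The Gaussian change of measure gives
$$\mathbb Ef_j(\beta\mathcal V+\mathcal W)=\frac{\beta^j}{j!}\,\mathbb E\big[f(\mathcal W)\mathrm{He}_j(\langle\mathcal V,\mathcal W\rangle)\big].$$
By invariance, this is independent of $\mathcal V$ and vanishes for odd $j$. Also $\mathbb E\tilde f=F(b)$. Therefore $\mathbb EQ=\Delta$, and $\|Q\|_2>n^{-K}$.

The Carbery–Wright inequality [2] states that a nonzero Gaussian polynomial of degree at most $D$ satisfies $\Pr(|Q|\le\epsilon\|Q\|_2)\le CD\epsilon^{1/D}$. It follows that
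$$\Pr\big(|g(\beta\mathcal V+\mathcal W)|\le3\theta\big)\le n^{-2}+CD(4/n)^{1/D}\to0.\tag{5.3}$$

Finally, $g$ can be approximated in polynomial time. Let $H_a$ be the orthonormal Hermite basis, which has polynomially many elements of degree $|a|<D$. Then
$$g(\mathcal Y)=\mathbb E\Big[f\big(\rho\mathcal Y+\sqrt{1-\rho^2}\,\mathcal W\big)-f(\mathcal W)\sum_{|a|<D}\rho^{|a|}H_a(\mathcal W)H_a(\mathcal Y)\Big].$$
Replace $f$ by the output of the test. This gives an unbiased sample whose variance is polynomially bounded when $\|\mathcal Y\|_F\le n^d$. That norm bound holds with high probability under both hypotheses. Polynomially many samples therefore determine $g(\mathcal Y)$ to within $\theta/2$, with probability tending to one.

By (5.2) and (5.3), comparing the modulus of this estimate with $2\theta$ distinguishes $\mathcal W$ from $\beta\mathcal U+\mathcal W$ with vanishing error. This contradicts Conjecture 3.3. ∎

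### 5.2. Exchanging many components

For a finitely supported measure $\nu$ on $(0,\infty)$, let $\mathcal P(\nu)$ be the random sum that contains, for each $t$, an independent Poisson$(\nu\{t\})$ number of copies of $\sqrt t\,\mathcal U$. Let $\mathcal G(v)=\sqrt{v/n^d}\,\mathcal W$ be Gaussian noise of expected energy $v$. Summands are always independent, so both constructions are additive in their arguments, in distribution.

Write $\mathcal X\approx\mathcal Y$ if the acceptance probabilities of every polynomial-time test on $\mathcal X$ and $\mathcal Y$ differ by $o(1)$. This relation is transitive. It is preserved when the same independent, efficiently sampled tensor is added to both sides. The bound in the next lemma is preserved in the same way.

**Lemma 5.2.** *Assume Conjecture 3.3. Fix $m\ge0$ and $\chi\in\{0,1\}$, with $\chi=0$ if $m=0$. Let $\xi_\pm$ be fixed finitely supported measures on $(0,\infty)$ with*
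$$p_k(\xi_+)-p_k(\xi_-)=\chi\,\mathbf 1_{k=1}\qquad(1\le k\le m).$$
*Let $M,u,v$ be positive constant multiples of powers of $n$, with $un^{d/2}/v\le n^{-\delta}$ for some $\delta>0$. The acceptance probabilities of any polynomial-time test on*
$$\sqrt u\,\mathcal P(M\xi_+)+\mathcal G(v)\qquad\text{and}\qquad\sqrt u\,\mathcal P(M\xi_-)+\mathcal G(v+\chi Mu)$$
*differ by at most $CM(un^{d/2}/v)^{m+1}+o(1)$. The constant $C$ depends only on $d,m,\xi_\pm$.*

*Proof.* Let $\Phi$ be the acceptance probability of the test. Put $\xi=\xi_+-\xi_-$ and $\tau^2=v/n^d$. For $0\le\theta\le1$, let
$$\mathcal Z_\theta=\sqrt u\,\mathcal P\big(M(1-\theta)\xi_++M\theta\xi_-\big)+\mathcal G(\theta\chi Mu),\qquad\mathcal A_\theta=\mathcal Z_\theta+\tau\mathcal W.$$
We must compare $\mathcal A_0$ with $\mathcal A_1$. For a Poisson variable $Z$, the derivative of $\mathbb E\varphi(Z)$ with respect to its mean is $\mathbb E[\varphi(Z+1)-\varphi(Z)]$. Increasing the Gaussian part of $\mathcal Z_\theta$ has the same effect as increasing $\tau^2$. Differentiating the Gaussian density, we obtain
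$$\frac d{d\theta}\mathbb E\Phi(\mathcal A_\theta)=-M\!\int\mathbb E\big[\Phi(\mathcal A_\theta+\sqrt{ut}\,\mathcal U)-\Phi(\mathcal A_\theta)\big]d\xi(t)+\frac{\chi Mu}{2\tau^2}\,\mathbb E\big[\Phi(\mathcal A_\theta)(n^{-d}\|\mathcal W\|_F^2-1)\big].$$

Consider the test that, on input $\mathcal Y$, draws $\theta$ uniformly and runs the given test on $\mathcal Z_\theta+\tau\mathcal Y$. Let $F$ and $c_k$ refer to this new test. Integrating over $\theta$ and using (5.1) gives
$$\mathbb E\Phi(\mathcal A_1)-\mathbb E\Phi(\mathcal A_0)=-M\int\big[F(\sqrt{ut}/\tau)-F(0)\big]\,d\xi(t)+\chi Mc_1\frac u{\tau^2}.$$
Apply Lemma 5.1 at the finitely many points $b=\sqrt{ut}/\tau$, with $K$ chosen so that $Mn^{-K}\to0$. The terms with $k\le m$ cancel by hypothesis. Since $b^2n^{-d/2}=t\,un^{d/2}/v$, the remainder has the stated size. ∎

An exchange needs Gaussian noise, and the observation may contain very little. The next lemma shows that $o(N)$ extra components can imitate noise with almost the energy of the whole tensor.

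**Lemma 5.3.** *Assume Conjecture 3.3. Fix $I=[a_0,a_1]$ with $0<a_0<a_1$, and a sufficiently small $\delta>0$. There are explicit finitely supported measures $\nu_\pm$ on $(0,a_1]$, of mass $o(N)$, and a number $v_*\ge n^{d/2+\omega-\delta}$ such that*
$$\mathcal P(\nu_+)+\mathcal G(\sigma^2n^d)\approx\mathcal P(\nu_-)+\mathcal G(v_*).\tag{5.4}$$
*If $s>-d/4$, the measures can be taken on $I$.*

*Proof.* If $d+2s\ge\gamma$, take $\nu_\pm=0$. Otherwise $\omega=\gamma-d/2$. Let $\delta\le\omega/3$, and if $s>-d/4$ require also $\delta\le d/2+2s$.

Choose $m'\ge1$ with $(m'+1)\delta>\gamma$. Solve a Vandermonde system at $m'$ points of $I$ and separate the positive and negative parts. This gives measures $\xi_\pm$ on $I$ with
$$p_k(\xi_+)-p_k(\xi_-)=\mathbf 1_{k=1}\qquad(1\le k\le m').$$
For $M=O(N)$ and $un^{d/2}/v\le n^{-\delta}$, Lemma 5.2 yields
$$\sqrt u\,\mathcal P(M\xi_+)+\mathcal G(v)\approx\sqrt u\,\mathcal P(M\xi_-)+\mathcal G(v)+\mathcal G(Mu).\tag{5.5}$$
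Take $M=n^{\gamma-\delta}$. If $s>-d/4$, one application with $u=1$ and $v=\sigma^2n^d$ proves the lemma.

Otherwise put $u_i=n^{-i\delta}$, and choose a constant $J\ge1$ with $Mu_J\le\sigma^2n^d$. Apply (5.5) with $(u,v)=(u_i,Mu_{i+1})$ for $i=J-1,\dots,0$. This is allowed because
$$u_in^{d/2}/(Mu_{i+1})=n^{2\delta-\omega}\le n^{-\delta}.$$
The first step takes its Gaussian term from the true noise. Each later step takes it from the term created by the preceding step. Define $\nu_\pm$ by $\mathcal P(\nu_\pm)=\sum_{i<J}\sqrt{u_i}\,\mathcal P(M\xi_\pm)$. These measures have mass $O(M)=o(N)$, and the final Gaussian energy is at least $M=n^{d/2+\omega-\delta}$. ∎

### 5.3. The lower bounds

By Lemma 4.2, two profiles can be told apart in polynomial time if some moment $p_k$ with $1\le k<\gamma/\omega$ differs. For nonintegral $\gamma/\omega$, the following theorem is the converse.

**Theorem 5.4.** *Assume Conjecture 3.3 and $\omega>0$. Let $\mu,\mu'$ be profiles supported in $I=[a_0,a_1]$, where $0<a_0<a_1$, with*
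$$p_k(\mu)=p_k(\mu')\qquad(1\le k\le\gamma/\omega).$$
*For every polynomial-time test there are weight sequences $\boldsymbol\alpha,\boldsymbol\alpha'$, with profiles $\mu,\mu'$, such that*
$$\Pr\nolimits_{\boldsymbol\alpha}(\text{accept})\ge\Pr\nolimits_{\boldsymbol\alpha'}(\text{accept})-o(1).\tag{5.6}$$
*All squared weights lie in $(0,a_1]$, and they lie in $I$ if $s>-d/4$.*

*Proof.* Let $m=\lfloor\gamma/\omega\rfloor$, and take $\delta$ in Lemma 5.3 so small that $(m+1)(\omega-\delta)>\gamma$. Suppose first that $\mu,\mu'$ have finite support. Then
$$\begin{aligned}\mathcal P(N\mu+\nu_+)+\mathcal G(\sigma^2n^d)&\approx\mathcal P(N\mu+\nu_-)+\mathcal G(v_*)\\&\approx\mathcal P(N\mu'+\nu_-)+\mathcal G(v_*)\\&\approx\mathcal P(N\mu'+\nu_+)+\mathcal G(\sigma^2n^d).\end{aligned}\tag{5.7}$$
The outer steps are (5.4). The middle step is Lemma 5.2 with $\chi=0$, $M=N$, $u=1$ and $v=n^{d/2+\omega-\delta}$. Its cost is $Cn^{\gamma-(m+1)(\omega-\delta)}+o(1)=o(1)$.

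Both ends of (5.7) are instances of (3.1) with random weights. Since $|\nu_+|=o(N)$, their empirical measures converge in probability to $\mu$ and $\mu'$.

For general profiles, divide $I$ into intervals of length at most $1/i$. On each interval, Carathéodory's theorem gives finitely supported replacements for $\mu$ and $\mu'$ that preserve the moments of orders $0,\dots,m$. Apply (5.7) for each fixed $i$, and let $i=i(n)$ grow slowly enough for the given test. We again obtain random weights whose empirical measures converge in probability to $\mu,\mu'$, and whose average acceptance probabilities differ by $o(1)$.

It remains to choose deterministic weights. After discarding events of probability $o(1)$, the empirical measures are uniformly within $o(1)$ of their limits in the bounded Lipschitz metric. Among the remaining outcomes, choose $\boldsymbol\alpha$ with acceptance probability at least its average minus $o(1)$. Choose $\boldsymbol\alpha'$ with acceptance probability at most its average plus $o(1)$. This gives (5.6). ∎

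We can now prove the main result: the constant in Theorem 4.3(i) is exact.

**Theorem 5.5.** *Assume Conjecture 3.3. Let $0<\omega<\gamma$, $m=\lceil\gamma/\omega\rceil-1$, $\kappa>1$ and $0\le E'<E_m(\kappa)$. For every polynomial-time estimator $\tilde R$, there is a weight sequence with profile supported in $[1,\kappa^2]$ such that*
$$\limsup_{n\to\infty}\ \Pr\big(|\tilde R-r|>E'r\big)>\tfrac13.$$
*If $s>-d/4$, all its weights lie in $[1,\kappa]$. Otherwise a vanishing fraction of them may lie in $(0,1)$.*

*Proof.* Write $E=E_m(\kappa)$. Define $1=t_0<\dots<t_m=\kappa^2$ by $L(t_i)=\cos(i\pi/m)$, and put
$$w_i=\prod_{j\ne i}\frac{t_j}{t_j-t_i}.$$
By Lagrange interpolation, $\sum_iw_iQ(t_i)=Q(0)$ whenever $\deg Q\le m$. The sign of $w_i$ is $(-1)^i=T_m(L(t_i))$. Hence
$$\sum_iw_i=1,\qquad\sum_i|w_i|=1/E,\qquad\sum_iw_it_i^k=0\quad(1\le k\le m).$$
So the positive and negative parts $\eta_\pm$ of $\sum_iw_i\delta_{t_i}$ have equal moments $p_1,\dots,p_m$ and masses $(1/E\pm1)/2$. For $\mu=\eta_-$ and $\mu'=\eta_+$, there is therefore a number $z$ with
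$$(1+E')|\mu|<z<(1-E')|\mu'|.\tag{5.8}$$
Consider the test that accepts when $\tilde R\ge zN$. For large $n$, acceptance under profile $\mu$ and rejection under profile $\mu'$ each imply $|\tilde R-r|>E'r$. If $\gamma/\omega$ is not an integer, Theorem 5.4 gives sequences for which these two probabilities sum to at least $1-o(1)$. This proves the claim in that case.

Now let $(m+1)\omega=\gamma$. We construct profiles satisfying (5.8), for some $z$, for which the middle step of (5.7) costs at most $1/4+o(1)$. The same choice of deterministic weights then makes the two probabilities sum to at least $3/4-o(1)$, which suffices.

If $d+2s\ge\gamma$, use the profiles $\Lambda\eta_\mp$ and $\nu_\pm=0$. Lemma 5.2, with $M=\Lambda N$, $u=1$ and $v=\sigma^2n^d=n^{d/2+\omega}$, gives the cost $C\Lambda+o(1)$. Take $\Lambda$ small.

If $d+2s<\gamma$, then $N=n^{d/2+\omega}$. Use the profiles $\Lambda(\eta_\mp+\theta\xi_+)$, where $\xi_+$ comes from the proof of Lemma 5.3 with $I=[1,\kappa^2]$. For small $\theta>0$, (5.8) can still be satisfied. After (5.4), one more application of (5.5), with $M=\theta\Lambda N$ and $u=1$, creates Gaussian energy $\theta\Lambda N$ at cost $o(1)$. The middle step then costs
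$$C\Lambda N(\theta\Lambda n^\omega)^{-m-1}+o(1)=C\theta^{-m-1}\Lambda^{-m}+o(1).$$
Take $\Lambda$ large. ∎

The theorem applies in particular to polynomially many iterations of the algorithm of [16], with polynomially bounded $R$ and any efficiently computed $\lambda$ and starting point. Passing from $l_0$ to $l_1$ does not remove the obstruction. Since $\sqrt t$ is not a polynomial, there are profiles with equal first $\lfloor\gamma/\omega\rfloor$ moments and different $\int\sqrt t\,d\mu$. By Theorem 5.4, $\|\boldsymbol\alpha\|_1$ cannot be estimated with vanishing relative error in polynomial time either.

We finally drop the known range $[1,\kappa]$. Call an estimator $\tilde R$ *conservative* if $\Pr(\tilde R>(1+\epsilon)r)\to0$ for every $\epsilon>0$ and every weight sequence with a profile. By Theorem 4.3(ii), $\hat R_{\rm low}$ is conservative. Its guarantee cannot be improved at any profile.

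**Theorem 5.6.** *Assume Conjecture 3.3. Suppose that $\omega>0$, that $\gamma/\omega$ is not an integer, and that $m=\lfloor\gamma/\omega\rfloor\ge2$. Put $h=\lfloor m/2\rfloor$. For every conservative polynomial-time estimator $\tilde R$, every profile $\mu$ and every $\epsilon>0$, some weight sequence with profile $\mu$ satisfies*
$$\Pr\big(\tilde R\le(V_h(\mu)+\epsilon)N\big)\to1.$$

*Proof.* It suffices to find a profile $\mu'$ with the same moments $p_1,\dots,p_m$ as $\mu$ and with $|\mu'|<V_h(\mu)+\epsilon$. The displayed event then has probability tending to one for every sequence with profile $\mu'$, and Theorem 5.4 transfers this to a sequence with profile $\mu$.

If $\mu$ is supported on at most $h$ points, take $\mu'=\mu$. Otherwise apply $h$-point Gauss quadrature [14] to $t\,d\mu(t)$. It gives a measure $\mu_G=\sum_{i=1}^hw_i\delta_{t_i}$, with positive weights and distinct positive nodes, whose moments $p_1,\dots,p_{2h}$ equal those of $\mu$. By (4.2), $|\mu_G|=V_h(\mu_G)=V_h(\mu)$. If $m=2h$, take $\mu'=\mu_G$.

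If $m=2h+1$, put
$$y=p_m(\mu)-p_m(\mu_G)=\int t\prod_i(t-t_i)^2\,d\mu>0.$$
The equations
$$\sum_iw_it_i^k+y\,\theta^{m-k}=p_k(\mu)\qquad(1\le k\le m)$$
hold at $\theta=0$. Their Jacobian in $(w_i,t_i,y)$ is nonsingular there, because no nonzero polynomial of degree at most $2h$ vanishes at zero and doubly at every $t_i$. By the implicit function theorem, they have a nearby solution for small $\theta>0$. The measure $\mu'=\sum_iw_i\delta_{t_i}+y\theta^m\delta_{1/\theta}$ has the required moments, and its mass tends to $V_h(\mu)$ as $\theta\to0$. ∎

## 6. Numerical values of the optimal error

The values below are computed from (1.2); they are not simulation results. Take $d=3$, $\sigma=n^{-0.7}$, and all weights in $[1,\kappa]$. In every row the noise carries a vanishing fraction of the energy, and exhaustive search finds the rank exactly with high probability. Under Conjecture 3.3, the table gives the best asymptotic relative error attainable in polynomial time.

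| Rank exponent $\gamma$ | $m$ | $\kappa=2$ | $\kappa=5$ | $\kappa=10$ |
|---|---|---|---|---|
| $[12/7,\,7/4)$ | 7 | 0.0009 | 0.117 | 0.463 |
| $[7/4,\,9/5)$ | 6 | 0.0027 | 0.174 | 0.550 |
| $[9/5,\,15/8)$ | 5 | 0.0082 | 0.259 | 0.646 |
| $[15/8,\,2)$ | 4 | 0.0247 | 0.380 | 0.746 |

The results also cover ranks below $n$. For $d=3$, $\gamma=0.9$ and $\sigma=n^{-0.55}$, each component lies below the conjectured threshold for efficient detection. Here $m=2$, and components with weights in $[1,2]$ can still be counted with relative error $9/41$.

## 7. Conclusion and future work

Under the tensor PCA conjecture, we have determined the best polynomial-time accuracy of rank estimation in the model (3.1), for every order $d\ge3$ and all exponents with $0<\omega<\gamma$. A fixed linear combination of tensor contractions attains it.

Three questions remain. Our lower bounds allow any inverse-polynomial noise, but they do not cover exactly noiseless input. For $s\le-d/4$ they use a vanishing fraction of small weights, and we do not know whether these can be avoided. It would also be useful to extend the estimator to factors with unknown covariances.
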